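\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Global Acceleration of Generalized Conditional Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Xu recently proposed an accelerated generalized conditional gradient method for minimizing $F+T_\sigma$, where $T_\sigma$ is strongly convex and the dual objective is relatively smooth with constant $L$. Their global rate is not accelerated, and their square-root rate starts after an initial phase of unspecified length. We prove that a conditional gradient step with suitably damped momentum is accelerated from the first iteration. The only additional hypothesis is a one-sided bound $\beta$ on the third derivative of $F$ along feasible chords. One has $\beta\leq2$ for the entropy, the logarithmic barrier, their matrix versions, convex quadratics, and all sums and affine substitutions of these. For such $F$ the duality gap after $k$ oracle calls is at most $(1-1/\sqrt{2L})^k$ times the initial gap, whatever the dimension and the conditioning of $F$. A restarted version needs no problem constants. It attains $O(\sqrt{(1+\beta)L}\log(1/\varepsilon))$ globally, has an explicit initial phase for every self-concordant $F$, and recovers the local rate of Chen and Xu without second derivatives of $T_\sigma^*$. A lower bound for zero-respecting methods shows that neither square root can be replaced by a smaller power. The results cover entropic JKO steps for Poisson--Nernst--Planck energies from every positive initial density.
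\end{abstract}

\section{Introduction}
This paper concerns composite problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^m}F_\sigma(x),\qquad F_\sigma:=F+T_\sigma,
\end{equation}
with a Legendre function $F$ and a strongly convex regularizer $T_\sigma$. A method may evaluate $F$, the conjugate $T_\sigma^*$, and their gradients. The expensive operation is the oracle $x^{++}:=\nabla T_\sigma^*(-\nabla F(x))$.

The generalized conditional gradient (GCG) method \cite{BLM} moves from $x$ a fraction of the way to $x^{++}$. In the variable $v=-\nabla F(x)$, this is a mirror step \cite{Bach} for
$$
f(v):=F_-^*(v)+T_\sigma^*(v),\qquad F_-^*(v):=F^*(-v).
$$
If the Bregman divergences satisfy $D_f\leq LD_{F_-^*}$, the theory of relative smoothness \cite{BBT,LFN} gives the complexity $O(L\log(1/\varepsilon))$.

Chen and Xu \cite{CX} accelerate this iteration by an adaptive two-state method, AHNAG, and measure progress by the gap $\E(y,v)=F_\sigma(y)+f(v)$. Their Assumption~(A) requires the initial sublevel sets to lie in a compact interior region on which $F$ is $\mu$-strongly convex and $\Lambda$-smooth. They obtain the global contraction factor $(1+c_{\rm d}/L_{\max})^{-1}$, where $L_{\max}\geq2L$ and $c_{\rm d}\leq\mu/\Lambda$. If $F$ and $T_\sigma^*$ are also $C^2$ near the solution, with local relative curvature $L_\star$, they obtain $O(\sqrt{L_\star}\log(1/\varepsilon))$ iterations after a finite initial phase. Their argument is local because it needs two averaged Hessians of $F$ to be nearly equal as matrices.

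We make the acceleration global by changing the iteration. For a curvature $\ell$ and a damping ratio $R\in[2,\ell]$, set $\alpha=1/\sqrt{R\ell}$ and $\gamma=R\alpha$, and iterate
\begin{equation}\label{eq:intro-scheme}
w_k=x_k+\frac{(1-\alpha)(1-\gamma)}{1-\alpha\gamma}(x_k-x_{k-1}),\qquad
x_{k+1}=w_k+\frac1\ell(w_k^{++}-w_k),
\end{equation}
with $x_{-1}=x_0$. Apart from relative smoothness, our certificate for this scheme involves $F$ only on the line through $x_k$ and $x_{k+1}$. Moreover, this line stays feasible well beyond the points at which it is used. It is therefore enough to assume that
\begin{equation}\label{eq:intro-chord}
\nabla^3F(x)[d,d,d]\leq\beta\,\nabla^2F(x)[d,d]\qquad\text{whenever $x$ and $x+d$ are feasible.}
\end{equation}
This \emph{chord condition} allows the Hessian to blow up at the boundary. It holds with $\beta=1$ for the entropy plus any convex quadratic, and with $\beta=2$ for Poisson likelihoods and log-determinants.

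Our main result, Theorem~\ref{thm:global}, is that $\ell\geq L$ and $R\geq\beta$ give
\begin{equation}\label{eq:intro-rate}
\E\bigl(y_k,-\nabla F(x_k)\bigr)\leq\Bigl(1-\frac1{\sqrt{R\ell}}\Bigr)^k\,\E\bigl(x_0,-\nabla F(x_0)\bigr)\qquad\text{for all }k\geq0,
\end{equation}
where $y_k=x_{k-1}+(x_k-x_{k-1})/\gamma$. In the examples just named, the factor is $1-1/\sqrt{2L}$ for $L\geq2$. We also give a restarted method that finds $\ell$ and $R$ by computable tests. Starting from a gap $\Delta_0$, this one method has all of the following complexity bounds (Theorems~\ref{thm:adaptive} and~\ref{thm:local}). They need relative smoothness only on sets determined by $\Delta_0$, a hypothesis weaker than (A).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Additional hypothesis on $F$ & Oracle calls to reach the gap $\varepsilon$\\
\hline
none & $O\bigl(L\log(\Delta_0/\varepsilon)\bigr)$\\
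chord condition \eqref{eq:intro-chord} & $O\bigl(\sqrt{(1+\beta)L}\,\log(\Delta_0/\varepsilon)\bigr)$\\
self-concordant with constant $M$ & $O\bigl(\sqrt L\,[M\sqrt{\Delta_0}+\log(\Delta_0/\varepsilon)]\bigr)$\\
$C^2$ near $x^\star$, with $\nabla^2F(x^\star)\succ0$ & $O\bigl(\sqrt{L_\star}\log(1/\varepsilon)\bigr)$ as $\varepsilon\downarrow0$\\
\hline
\end{tabular}
\end{center}
The first and last rows recover the two rates of \cite{CX}, without the factor $c_{\rm d}$ and without $C^2$ regularity of $T_\sigma^*$. The middle rows are the global accelerated bounds. For zero-respecting methods, Theorem~\ref{thm:lower} shows that the factor $\sqrt{(1+\beta)L}$ is optimal for bounded $\beta$, and optimal up to a logarithm for $\beta=L$.

Some hypothesis beyond relative smoothness is needed for acceleration \cite{DTdB}, even when the mirror function is the entropy \cite{AO}. (In our examples it is $F$, the conjugate of the mirror function, that is an entropy.) If $F$ is $\Lambda$-smooth and $T_\sigma$ is $\mu_T$-strongly convex in one norm, the three-average method of Burns and Liang \cite{BL}, which is dual to gradient extrapolation \cite{LZ}, uses the same oracle and has a global rate governed by $\sqrt{\Lambda/\mu_T}$. In that setting $L\leq1+\Lambda/\mu_T$, but $\Lambda$ is infinite for entropies and barriers. Other accelerated Bregman methods assume triangle scaling \cite{HRX} or a generalized Cauchy--Schwarz inequality \cite{CLWXY}. Scieur \cite{Scieur} obtains the factor $\rho^2\sqrt L$, where $\rho^2$ bounds the ratio of Hessians of $F$, in all directions, over the region spanned by each iteration. Yamashita, Takahashi, and Takeda \cite{YTT} prove rates in terms of the parameters accepted during the run. The bound \eqref{eq:intro-rate} holds a priori and contains no distortion factor of this kind.

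Several ingredients come from earlier work. The update \eqref{eq:intro-scheme} is Nesterov's constant momentum \cite{Nesterov}, applied in the mirror space of $f$; such an extrapolation also appears in the nonconvex method of \cite{YTT}. Tests that compare consecutive Bregman distances are used in inertial methods for nonconvex problems \cite{MOPS,ZBMJC}. The decomposition of $\E$, and the contraction of its Fenchel part by averaging, are taken from \cite{CX}. Condition \eqref{eq:intro-chord} is a one-sided variant of the compatibility condition of Nesterov and Nemirovskii \cite{NN}. What is new is the reduction of the certificate to a single feasible chord and the global rates that follow.

Section~\ref{sec:setting} fixes the setting and the hypotheses. Section~\ref{sec:method} presents the scheme, its certificate, and the restarted method. Section~\ref{sec:convergence} proves the rates. Section~\ref{sec:sharp} treats JKO steps and the lower bound, and Section~\ref{sec:conclusion} lists open questions.

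\section{Dual geometry and hypotheses}\label{sec:setting}
We use standard facts on Legendre functions and Fenchel duality \cite[Sections 26 and 31]{Rockafellar}, in the notation of \cite{CX}.

\subsection{The regularized problem and its dual}
Let $F$ and $T_\sigma$ be proper, closed, and convex, with $F$ Legendre and $T_\sigma$ strongly convex. Then $T_\sigma^*$ is finite and has a Lipschitz gradient. Put $\Omega:=\operatorname{int}\dom F\cap\dom T_\sigma$, and assume that the minimizer $x^\star$ of \eqref{eq:problem} lies in $\Omega$. The map $v(x):=-\nabla F(x)$ is a homeomorphism from $\operatorname{int}\dom F$ onto $\operatorname{int}\dom f$, and $\nabla F_-^*(v(x))=-x$. The point $v^\star:=v(x^\star)$ is the only minimizer of $f$, and $f(v^\star)=-F_\sigma(x^\star)$.

Throughout, $C\subseteq\Omega$ is a convex set that contains the starting point and satisfies
\begin{equation}\label{eq:invariant}
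x^{++}=\nabla T_\sigma^*(v(x))\in C\qquad\text{for all }x\in C.
\end{equation}
This is the standing assumption of \cite{CX}, where $C=\operatorname{int}\dom F\cap\operatorname{ri}\dom T_\sigma$. We also fix a convex set $V$ with $v(C)\subseteq V\subseteq\operatorname{int}\dom f$.

\subsection{Primal--dual gaps}
Write $D_h(a,b):=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$, and define
$$
G(y,u):=T_\sigma(y)+T_\sigma^*(u)-\langle u,y\rangle,\qquad
\E(y,u):=F_\sigma(y)+f(u),\qquad
\Gamma(x):=\E(x,v(x)).
$$
The function $G$ is nonnegative and convex in $y$. The gap $\E(y,u)$ is the sum of the primal error $F_\sigma(y)-F_\sigma(x^\star)$ and the dual error $f(u)-f(v^\star)$, and $\Gamma$ is the usual conditional gradient gap. For $x,y,w\in C$, Fenchel's equality gives
\begin{equation}\label{eq:identities}
\begin{gathered}
\E(y,v(x))=G(y,v(x))+D_F(y,x),\\
G(w^{++},u)=D_{T_\sigma^*}(u,v(w)),\qquad
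D_{F_-^*}(v(x),v(w))=D_F(w,x).
\end{gathered}
\end{equation}

\subsection{Relative smoothness on sublevel sets}
Relative smoothness with constant $L\geq1$ at a pair $(u,u')$ is the inequality
\begin{equation}\label{eq:relative}
D_{T_\sigma^*}(u,u')\leq(L-1)D_{F_-^*}(u,u').
\end{equation}
Fix $r>1$, which will be the backtracking factor. For $\Delta\geq0$, let
$$
\begin{gathered}
V_\Delta:=\{u\in V:f(u)-f(v^\star)\leq\Delta\},\qquad X_\Delta:=\{x\in C:v(x)\in V_\Delta\},\\
Y_\Delta:=\{y\in C:F_\sigma(y)-F_\sigma(x^\star)\leq\Delta\},\\
W_\Delta:=\{(1-t)x+ty:\ x\in X_\Delta,\ y\in Y_\Delta,\ 0\leq t\leq r^{-1/2}\}.
\end{gathered}
$$

\noindent\emph{Assumption ${\rm S}(\Delta,L)$.} Inequality \eqref{eq:relative} holds for all $u\in V_\Delta$ and $u'\in v(W_\Delta)$.

\medskip
This assumption becomes weaker as $\Delta$ decreases. It holds for every $\Delta$ and $r$ if \eqref{eq:relative} holds on $V\times V$. It also follows from Assumption~(A) of \cite{CX} when $\Delta$ is the initial gap, because (A) imposes \eqref{eq:relative} on a set containing both $V_\Delta$ and $v(\operatorname{conv}(X_\Delta\cup Y_\Delta))$. Unlike (A), it allows $Y_\Delta$ to reach the boundary of $\dom F$, and it asks for no smoothness or strong-convexity constant of $F$.

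\subsection{The chord condition}
We say that $F$ satisfies the \emph{chord condition} on $C$ with constant $\beta\geq0$ if $F$ is $C^3$ near $C$ and
\begin{equation}\label{eq:chord}
\nabla^3F(x)[d,d,d]\leq\beta\,\nabla^2F(x)[d,d]\qquad\text{whenever }x\in C\text{ and }x+d\in C.
\end{equation}
The condition passes to convex subsets. It is preserved by positive multiples and affine substitutions, and a sum of convex functions inherits the largest of their constants.

\begin{example}\label{ex:chord}
The following functions can be combined by these rules.
\begin{enumerate}[label=(\alph*)]
\item Every convex quadratic has $\beta=0$.
\item On the positive orthant, $\sum_iU(x_i)$ with $U''(s)=s^{p-2}$ and $p\leq2$ has $\beta=2-p$. Indeed, $-d_i\leq x_i$ gives $(p-2)x_i^{p-3}d_i^3\leq(2-p)x_i^{p-2}d_i^2$. Thus $\beta=1$ for the entropy and $\beta=2$ for the logarithmic barrier.
\item On positive definite matrices, $-\log\det X$ has $\beta=2$. If $X+D\succ0$, the eigenvalues $\lambda_i$ of $X^{-1/2}DX^{-1/2}$ exceed $-1$, and \eqref{eq:chord} reads $-2\sum_i\lambda_i^3\leq2\sum_i\lambda_i^2$.
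\item The function $\operatorname{tr}(X\log X)$ has $\beta\leq2$, since its Hessian is the integral over $s>0$ of the Hessians of $-\log\det(X+sI)$.
\item If $|U'''|\leq U''$, as for the logistic and exponential losses, then $\sum_jU(\langle a_j,x\rangle)$ has $\beta=\max_j\sup_{x,y\in C}|\langle a_j,y-x\rangle|$. Its Hessian may vary over $C$ by the factor $e^\beta$.
\end{enumerate}
\end{example}

\section{An inertial generalized conditional gradient method}\label{sec:method}

\subsection{A scheme with two time scales}
Call a pair $(\ell,R)$ \emph{admissible} if $R\geq2$ and either $\ell=R$ or $\ell\geq rR$. For such a pair, set
\begin{equation}\label{eq:parameters}
\alpha:=\frac1{\sqrt{R\ell}},\qquad\gamma:=\sqrt{\frac R\ell},\qquad
\omega:=\frac{\gamma(1-\alpha)}{1-\alpha\gamma}.
\end{equation}
Then $\alpha\gamma=1/\ell$, $\gamma=R\alpha$, $\ell\gamma^2=R$, $\alpha\leq\frac12$, and $0<\omega\leq\gamma\leq1$. A \emph{run} starts from $y_0=x_0\in C$, and its step $k$ is
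\begin{equation}\label{eq:scheme}
\begin{aligned}
w_k&=(1-\omega)x_k+\omega y_k,\\
y_{k+1}&=(1-\alpha)y_k+\alpha w_k^{++},\\
x_{k+1}&=(1-\gamma)x_k+\gamma y_{k+1}.
\end{aligned}
\end{equation}
All states lie in $C$ by \eqref{eq:invariant}. Since $(1-\alpha\gamma)w_k=(1-\gamma)x_k+\gamma(1-\alpha)y_k$, we have
\begin{equation}\label{eq:gcg-step}
\ell x_{k+1}=(\ell-1)w_k+w_k^{++},
\end{equation}
and eliminating $y_k$ gives \eqref{eq:intro-scheme}. If $\ell=R$, then $\gamma=1$ and $x_k=y_k=w_k$, so the run is plain GCG. Otherwise $\omega\leq r^{-1/2}$. We write $v_k:=v(x_k)$ and $\E_k:=\E(y_k,v_k)$, so that $\E_0=\Gamma(x_0)$.

The state $x$ relaxes $R$ times faster than $y$. As a result, the segment from $x_k$ to $y_{k+1}$ can be extended to $R$ times its length inside $C$.

\begin{lemma}[Feasible extension]\label{lem:extension}
For every $k\geq0$, the point $\xi_{k+1}:=x_k+R(y_{k+1}-x_k)$ belongs to $C$.
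\end{lemma}
\begin{proof}
Set $x_{-1}=\xi_0=x_0$. Then $x_k=(1-\gamma)x_{k-1}+\gamma y_k$ and $\xi_k=(1-R)x_{k-1}+Ry_k$ for all $k\geq0$. Using $R\alpha=\gamma$, we find
$$
\begin{aligned}
\xi_{k+1}&=(1-R)x_k+(R-\gamma)y_k+\gamma w_k^{++}\\
&=(1-\gamma)\bigl[(1-R)x_{k-1}+Ry_k\bigr]+\gamma w_k^{++}
=(1-\gamma)\xi_k+\gamma w_k^{++}.
\end{aligned}
$$
The claim follows by induction.
\end{proof}

\subsection{A computable certificate}
Define the kinetic term by $\K_0:=0$ and
\begin{equation}\label{eq:kinetic}
\K_{k+1}:=\ell D_F(x_{k+1},x_k)-D_F(y_{k+1},x_k)+D_F(y_{k+1},x_{k+1}).
\end{equation}
Step $k$ \emph{passes} if it satisfies the \emph{curvature test}
\begin{equation}\label{eq:curvature-test}
D_{T_\sigma^*}(v_{k+1},v(w_k))\leq(\ell-1)D_F(w_k,x_{k+1})
\end{equation}
and the \emph{chord test}
\begin{equation}\label{eq:chord-test}
\K_{k+1}\geq\max\Bigl\{D_F(y_{k+1},x_{k+1}),\ \frac{\ell-1}{1-\alpha}D_F(w_{k+1},x_{k+1})\Bigr\}.
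\end{equation}
The chord test does not involve the regularizer, and its four points $x_k,x_{k+1},w_{k+1},y_{k+1}$ lie on one segment, in this order. It always holds when $\ell=R$: the right side is then zero, and $\K_{k+1}=(\ell-1)D_F(x_{k+1},x_k)$.

We analyze a step through the model
$$
\Phi_k(u):=f(u)-D_{T_\sigma^*}(u,v(w_k))+(\ell-1)D_{F_-^*}(u,v(w_k)).
$$
It equals $\ell F_-^*$ plus an affine function. Its gradient at $v(x)$ is $w_k^{++}+(\ell-1)w_k-\ell x$, which vanishes at $x=x_{k+1}$ by \eqref{eq:gcg-step}. Together with \eqref{eq:identities}, this gives
\begin{equation}\label{eq:model}
\Phi_k(v_{k+1})+\ell D_F(x_{k+1},x_k)=\Phi_k(v_k)=f(v_k)-G(w_k^{++},v_k)+(\ell-1)D_F(w_k,x_k).
\end{equation}
The curvature test says exactly that $f(v_{k+1})\leq\Phi_k(v_{k+1})$.

\begin{lemma}[One step]\label{lem:one-step}
If step $k$ satisfies the curvature test, then
\begin{align}
f(v_{k+1})+\ell D_F(x_{k+1},x_k)&\leq f(v_k)-G(w_k^{++},v_k)+(\ell-1)D_F(w_k,x_k),\label{eq:dual-step}\\
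G(y_{k+1},v_{k+1})+\K_{k+1}&\leq(1-\alpha)G(y_k,v_k)+(\ell-1)D_F(w_k,x_k).\label{eq:gap-step}
\end{align}
\end{lemma}
\begin{proof}
The first inequality is immediate from \eqref{eq:model}. For the second, decompose $\E(y_{k+1},v_k)$ by \eqref{eq:identities} and use the convexity of $G(\cdot,v_k)$:
$$
F_\sigma(y_{k+1})+f(v_k)-D_F(y_{k+1},x_k)=G(y_{k+1},v_k)\leq(1-\alpha)G(y_k,v_k)+\alpha G(w_k^{++},v_k).
$$
Add \eqref{eq:dual-step} and discard the term $-(1-\alpha)G(w_k^{++},v_k)\leq0$. The right side becomes that of \eqref{eq:gap-step}. The left side becomes $\E_{k+1}+\ell D_F(x_{k+1},x_k)-D_F(y_{k+1},x_k)$, which equals $G(y_{k+1},v_{k+1})+\K_{k+1}$.
\end{proof}

\begin{proposition}[Certificate for a run]\label{prop:certificate}
Suppose that steps $0,\ldots,k-1$ pass. Then
\begin{equation}\label{eq:certificate}
\E_k\leq(1-\alpha)^k\E_0,\qquad\Gamma(x_k)\leq3(1-\alpha)^k\E_0,
\end{equation}
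and
\begin{equation}\label{eq:dual-bound}
f(v_k)+(\ell-1)D_F(w_k,x_k)\leq f(v_0).
\end{equation}
If step $k$ also satisfies the curvature test, then
\begin{equation}\label{eq:next-bound}
f(v_{k+1})+\ell D_F(x_{k+1},x_k)\leq f(v_0).
\end{equation}
\end{proposition}
\begin{proof}
For $0\leq i\leq k$ we have
\begin{equation}\label{eq:tests-used}
D_F(y_i,x_i)\leq\K_i,\qquad(\ell-1)D_F(w_i,x_i)\leq(1-\alpha)\K_i.
\end{equation}
For $i\geq1$ this is the chord test, and for $i=0$ all terms vanish. Put $\mathcal L_i:=G(y_i,v_i)+\K_i$. The first inequality gives $\E_i\leq\mathcal L_i$. The second one and \eqref{eq:gap-step} give $\mathcal L_{i+1}\leq(1-\alpha)\mathcal L_i$ for $i<k$. Since $\mathcal L_0=\E_0$, we obtain $\E_i\leq(1-\alpha)^i\E_0$ for $i\leq k$.

Next let $e_i:=F_\sigma(x_i)-F_\sigma(x^\star)$, so that $e_0\leq\E_0$. If $i<k$ and $e_i\leq2(1-\alpha)^i\E_0$, then convexity and $\gamma\geq2\alpha$ give
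$$
e_{i+1}\leq(1-\gamma)e_i+\gamma\E_{i+1}\leq(2-\gamma)(1-\alpha)^i\E_0\leq2(1-\alpha)^{i+1}\E_0.
$$
Hence $\Gamma(x_k)\leq e_k+\E_k\leq3(1-\alpha)^k\E_0$.

Finally, $x_{i+1}$ lies between $x_i$ and $y_{i+1}$, so $D_F(y_{i+1},x_{i+1})\leq D_F(y_{i+1},x_i)$. Therefore, for $i<k$,
$$
(\ell-1)D_F(w_{i+1},x_{i+1})\leq\K_{i+1}\leq\ell D_F(x_{i+1},x_i).
$$
By \eqref{eq:dual-step}, the quantity $f(v_i)+(\ell-1)D_F(w_i,x_i)$ is thus nonincreasing for $i\leq k$. This proves \eqref{eq:dual-bound}, and one more use of \eqref{eq:dual-step} proves \eqref{eq:next-bound}.
\end{proof}

\subsection{The restarted algorithm}
Each test governs one parameter. A failed curvature test raises $\ell$, and a failed chord test raises $R$. By \eqref{eq:certificate}, a run with $k$ passed steps reduces $\log\Gamma$ by at least $\alpha k-\log3$. Algorithm~\ref{alg:restart} adds up these certified reductions in a counter $c$. It resets both parameters at the start of each phase, so that they follow the geometry of the current sublevel set.

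\begin{algorithm}[H]
\caption{Restarted inertial GCG}\label{alg:restart}
\begin{algorithmic}[1]
\REQUIRE $x=x^{(0)}\in C$ and $r>1$.
\FOR{$j=1,2,\ldots$}
\STATE Set $\ell=2$, $R=2$, and $c=0$.
\WHILE{$c<j$}
\STATE Compute \eqref{eq:parameters}, and set $x_0=y_0=x$ and $k_{\max}=\lceil(j-c+\log3)/\alpha\rceil$.
\STATE Run \eqref{eq:scheme} until a step fails or $k_{\max}$ steps have passed. Let $k$ count the passed steps.
\STATE \textbf{if} $\alpha k>\log3$ \textbf{then} set $x\gets x_k$ and $c\gets c+\alpha k-\log3$.
\STATE \textbf{if} \eqref{eq:curvature-test} failed \textbf{then} set $\ell\gets r\ell$; \textbf{else if} \eqref{eq:chord-test} failed \textbf{then} set $R\gets rR$.
\ENDWHILE
\STATE Output $x^{(j)}=x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The ratio $\ell/R$ is always an integer power of $r$, and $R$ is never raised when $\ell=R$. Hence every pair used is admissible.

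\emph{Cost.} A step of \eqref{eq:scheme} needs one gradient of $F$ and one oracle call. The tests add the value $T_\sigma^*(v_{k+1})$ and a fixed number of evaluations of $F$ and $\nabla F$. The method stores a fixed number of vectors and never evaluates $T_\sigma$, $\nabla F^*$, or a Hessian. The stopping test of \cite{CX}, based on $\E(x^{++},v(x))=D_F(x^{++},x)$, can be applied to the outputs without change.

\section{Convergence analysis}\label{sec:convergence}

\subsection{Proof outline}
In view of Proposition~\ref{prop:certificate}, it remains to decide when the tests hold. The curvature test holds once $\ell\geq L$. For the chord test, write
\begin{equation}\label{eq:q}
d:=y_{k+1}-x_k,\qquad q(t):=\nabla^2F(x_k+td)[d,d],\qquad0\leq t\leq1.
\end{equation}
We show that the test holds whenever $(1-t)q(t)$ is nonincreasing. Thus the curvature along the chord may fall at any speed, and it may rise as fast as $1/(1-t)$. The chord condition gives this property for $R\geq\beta$, by Lemma~\ref{lem:extension}. Self-concordance gives it once $R$ exceeds a multiple of the gap. Near a nondegenerate minimizer, $q$ is almost constant and $R=2$ suffices.

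\subsection{Acceptance of the two tests}

\begin{lemma}[Curvature test]\label{lem:curvature}
Assume ${\rm S}(\Delta,L)$, $\E_0\leq\Delta$, and $\ell\geq L$. If steps $0,\ldots,k-1$ pass, then step $k$ satisfies the curvature test.
\end{lemma}
\begin{proof}
If $x_0=x^\star$, all states equal $x^\star$ and the claim is trivial. Otherwise the primal error at $x_0$ is positive, so $f(v_0)<f(v^\star)+\Delta$.

By \eqref{eq:certificate}, $x_k\in X_\Delta$ and $y_k\in Y_\Delta$. Either $\omega\leq r^{-1/2}$ or $w_k=x_k$, so $w_k\in W_\Delta$. The assumption therefore gives $f\leq\Phi_k$ on $V_\Delta$, and it suffices to show that $v_{k+1}\in V_\Delta$.

By \eqref{eq:model} and \eqref{eq:dual-bound}, $\Phi_k(v_{k+1})\leq\Phi_k(v_k)\leq f(v_0)$. Since $\Phi_k$ is convex, $\Phi_k\leq f(v_0)$ on the segment $[v_k,v_{k+1}]\subseteq V$. Suppose that $v_{k+1}\notin V_\Delta$. By continuity, the segment then contains a point $u$ with $f(u)=f(v^\star)+\Delta$. This point lies in $V_\Delta$, so $f(u)\leq\Phi_k(u)\leq f(v_0)<f(v^\star)+\Delta$, a contradiction.
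\end{proof}

Suppose now that $F$ is $C^2$ near $[x_k,y_{k+1}]$. The points $x_{k+1}$, $w_{k+1}$, and $y_{k+1}$ correspond in \eqref{eq:q} to $t=\gamma$, $t=b:=\gamma+\omega(1-\gamma)$, and $t=1$. Taylor's formula gives
\begin{equation}\label{eq:integrals}
\begin{gathered}
\K_{k+1}=\ell\int_0^\gamma(\gamma-t)q(t)\,dt-\int_0^\gamma(1-t)q(t)\,dt,\\
D_F(y_{k+1},x_{k+1})=\int_\gamma^1(1-t)q(t)\,dt,\qquad
D_F(w_{k+1},x_{k+1})=\int_\gamma^b(b-t)q(t)\,dt.
\end{gathered}
\end{equation}

\begin{lemma}[Chord test]\label{lem:chord}
If $\chi(t):=(1-t)q(t)$ is nonincreasing on $[0,1]$, then step $k$ satisfies the chord test.
\end{lemma}
\begin{proof}
We may assume $\gamma<1$. For $0<a<1$, set
$$
\psi(a):=\int_0^a\frac{a-t}{1-t}\,dt=a^2\int_0^1\frac{1-s}{1-as}\,ds.
$$
The ratio $\psi(a)/a^2$ is nondecreasing and at least $\frac12$. In particular,
$$
A:=\ell\psi(\gamma)\geq\frac{\ell\gamma^2}2=\frac R2\geq1.
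$$
Let $\bar\chi\geq\chi(\gamma)$ be the mean of $\chi$ on $[0,\gamma]$. Both $\chi(t)$ and $(\gamma-t)/(1-t)$ are nonincreasing there, so Chebyshev's integral inequality and \eqref{eq:integrals} yield
\begin{equation}\label{eq:K-lower}
\K_{k+1}\geq\ell\psi(\gamma)\bar\chi-\gamma\bar\chi\geq(A-\gamma)\chi(\gamma)\geq A(1-\gamma)\chi(\gamma).
\end{equation}

We bound the two terms on the right of \eqref{eq:chord-test} by the last expression. First,
$$
D_F(y_{k+1},x_{k+1})=\int_\gamma^1\chi(t)\,dt\leq(1-\gamma)\chi(\gamma)\leq A(1-\gamma)\chi(\gamma).
$$
Second, the substitution $t=\gamma+(1-\gamma)s$ and the inequality $\omega\leq\gamma$ give
$$
D_F(w_{k+1},x_{k+1})\leq\chi(\gamma)\int_\gamma^b\frac{b-t}{1-t}\,dt
=(1-\gamma)\chi(\gamma)\psi(\omega)
\leq(1-\gamma)\chi(\gamma)\frac{\omega^2}{\gamma^2}\psi(\gamma).
$$
Since $\ell-1=\ell(1-\alpha\gamma)$ and $\omega/\gamma=(1-\alpha)/(1-\alpha\gamma)$, it follows that
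$$
\frac{\ell-1}{1-\alpha}D_F(w_{k+1},x_{k+1})\leq\frac{1-\alpha}{1-\alpha\gamma}\,A(1-\gamma)\chi(\gamma)\leq A(1-\gamma)\chi(\gamma).
$$
Comparison with \eqref{eq:K-lower} completes the proof.
\end{proof}

\begin{lemma}[Sufficient damping]\label{lem:damping}
Suppose that steps $0,\ldots,k-1$ pass and that step $k$ satisfies the curvature test. Then step $k$ satisfies the chord test in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The chord condition \eqref{eq:chord} holds and $R\geq\beta$.
\item The function $F$ is $C^3$ near $C$ and self-concordant on $C$ with constant $M>0$, that is,
\begin{equation}\label{eq:sc}
|\nabla^3F(x)[d,d,d]|\leq2M\bigl(\nabla^2F(x)[d,d]\bigr)^{3/2}\qquad(x\in C,\ d\in\mathbb R^m),
\end{equation}
and $R\geq18M^2\E_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chord}, it suffices to show that $(1-t)q'(t)\leq q(t)$ on $[0,1]$.

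(a) The points $x_k+td$ and $\xi_{k+1}=x_k+Rd$ lie in $C$ by Lemma~\ref{lem:extension}. Their difference is $(R-t)d$, so \eqref{eq:chord} gives $(R-t)q'(t)\leq\beta q(t)$. The claim follows because $\beta(1-t)\leq R(1-t)\leq R-t$.

(b) We have $|q'|\leq2Mq^{3/2}$. If $q$ vanishes at one point, it vanishes identically by Gronwall's inequality, and there is nothing to prove. Otherwise $\pi(t):=1/(M\sqrt{q(t)})$ is $1$-Lipschitz. If $\pi(0)<2$, then $q>1/(9M^2)$ on $[0,1]$, and
$$
\ell D_F(x_{k+1},x_k)>\frac{\ell\gamma^2}{18M^2}=\frac R{18M^2}\geq\E_0\geq f(v_0)-f(v_{k+1}).
$$
This contradicts \eqref{eq:next-bound}. Hence $\pi(t)\geq2-t\geq2(1-t)$, and $(1-t)q'\leq2(1-t)q/\pi\leq q$.
\end{proof}

\subsection{Global accelerated convergence}

\begin{theorem}[Global accelerated rate]\label{thm:global}
Let $x_0\in C$. Assume ${\rm S}(\E_0,L)$ and the chord condition with constant $\beta$. For every admissible pair with $\ell\geq L$ and $R\geq\beta$, the iteration \eqref{eq:scheme} satisfies
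\begin{equation}\label{eq:global}
\bigl[F_\sigma(y_k)-F_\sigma(x^\star)\bigr]+\bigl[f(v_k)-f(v^\star)\bigr]\leq\Bigl(1-\frac1{\sqrt{R\ell}}\Bigr)^k\E_0\qquad\text{for all }k\geq0.
\end{equation}
In particular, if $\beta\leq2$ and $L\geq2r$, the pair $(\ell,R)=(L,2)$ gives the factor $1-1/\sqrt{2L}$.
\end{theorem}
\begin{proof}
By induction, Lemmas~\ref{lem:curvature} and~\ref{lem:damping}(a) show that every step passes. Now apply \eqref{eq:certificate}.
\end{proof}

The tests need not be evaluated in Theorem~\ref{thm:global}, so $k$ steps cost exactly $k$ oracle calls. If \eqref{eq:relative} holds on $V\times V$, then $r>1$ is arbitrary and every pair with $\ell\geq R\geq2$ may be regarded as admissible. This is the form stated in \eqref{eq:intro-rate}.

We turn to Algorithm~\ref{alg:restart}. Let $\Delta_0:=\Gamma(x^{(0)})$ and $0<\varepsilon<\Delta_0$. Let $N(\varepsilon)$ be the number of steps, failed ones included, up to the first output with $\Gamma(x^{(j)})\leq\varepsilon$. Put
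$$
c_r:=\frac2{1-r^{-1/2}},\qquad
I(\varepsilon):=\log\frac{\Delta_0}\varepsilon+(1+c_r)\Bigl(1+\sqrt{2\log\frac{\Delta_0}\varepsilon}\Bigr),
$$
so that $I(\varepsilon)=(1+o(1))\log(\Delta_0/\varepsilon)$.

\begin{theorem}[Global rates without problem constants]\label{thm:adaptive}
Assume ${\rm S}(\Delta_0,L)$, and let $L_+:=\max\{2,rL\}$. Every phase of Algorithm~\ref{alg:restart} ends, and $\Gamma(x^{(j)})\leq\Delta_j:=e^{-j(j+1)/2}\Delta_0$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item In all cases, $N(\varepsilon)\leq L_+I(\varepsilon)$.
\item Under the chord condition, $N(\varepsilon)\leq\sqrt{R_+L_+}\,I(\varepsilon)$, where $R_+=2$ if $\beta\leq2$ and $R_+=r\beta$ otherwise.
\item Under self-concordance \eqref{eq:sc}, $N(\varepsilon)\leq\sqrt{2L_+}\,I(\varepsilon)+b_rM\sqrt{L_+\Delta_0}$, where $b_r$ depends only on $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:certificate}, an update that adds $\delta$ to $c$ multiplies $\Gamma(x)$ by at most $e^{-\delta}$. Thus $\Gamma(x)$ never increases, every run of phase $j$ starts with a gap at most $\Delta_{j-1}$, and a completed phase $j$ has $\Gamma(x^{(j)})\leq\Delta_j$. By Lemma~\ref{lem:curvature}, $\ell$ is raised only when $\ell<L$. Hence $R\leq\ell\leq L_+$ throughout, and a phase contains finitely many failed runs. A failed run leaves $c<j$, and a run without failure ends the phase.

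Let $(\ell_j,R_j)$ be the last pair of phase $j$. Consider a failed run with $k$ passed steps, which adds $\delta=\max\{0,\alpha k-\log3\}$ to $c$. Since $\alpha+\log3<2$, it takes $k+1\leq(\delta+2)/\alpha$ steps. Likewise, the last run takes $k_{\max}\leq(j-c+2)/\alpha$ steps, where $c$ is the sum of the earlier increments. Each failure multiplies $1/\alpha$ by $\sqrt r$, and the last value of $1/\alpha$ is $\sqrt{R_j\ell_j}$. Summing a geometric series, we see that phase $j$ takes at most
\begin{equation}\label{eq:phase-cost}
(j+c_r)\sqrt{R_j\ell_j}
\end{equation}
steps.

Let $\lambda:=\log(\Delta_0/\varepsilon)$, and let $J$ be the least positive integer with $J(J+1)/2\geq\lambda$. Then $\Delta_J\leq\varepsilon$, $J(J-1)/2<\lambda$, and $J\leq1+\sqrt{2\lambda}$. Consequently,
\begin{equation}\label{eq:phase-sum}
\sum_{j=1}^J(j+c_r)=\frac{J(J-1)}2+(1+c_r)J\leq I(\varepsilon).
\end{equation}
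Part (a) follows from $R_j\leq\ell_j\leq L_+$. In case (b), Lemma~\ref{lem:damping}(a) shows that $R$ is raised only when $R<\beta$, so $R_j\leq R_+$. In case (c), Lemma~\ref{lem:damping}(b) gives $R_j\leq\max\{2,18rM^2\Delta_{j-1}\}$, and hence
$$
\sqrt{R_j}\leq\sqrt2+M\sqrt{18r\Delta_0}\,e^{-j(j-1)/4}.
$$
This proves (c) with $b_r=\sqrt{18r}\sum_{j\geq1}(j+c_r)e^{-j(j-1)/4}$.
\end{proof}

Part (c) applies, for example, to every strongly convex $F\in C^3$ with bounded third derivative. It bounds the cost of the initial phase without any second-order regularity of $T_\sigma^*$.

\subsection{Local accelerated rate}
Suppose that $F$ is $C^2$ near $x^\star$ and that $H_\star:=\nabla^2F(x^\star)\succ0$. Let $L_\star$ be the infimum of the constants $L\geq1$ for which \eqref{eq:relative} holds for all pairs in some neighborhood of $v^\star$. It is finite because $\nabla T_\sigma^*$ is Lipschitz and $F_-^*$ is strongly convex near $v^\star$. If $T_\sigma^*$ happens to be $C^2$ near $v^\star$, then $L_\star=1+\lambda_{\max}(H_\star\nabla^2T_\sigma^*(v^\star))$, the constant of \cite{CX}.

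\begin{theorem}[Local rate]\label{thm:local}
Assume ${\rm S}(\Delta_0,L)$ for some $L$, and let $F$ be $C^2$ near $x^\star$ with $H_\star\succ0$. Then Algorithm~\ref{alg:restart} satisfies
$$
\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\leq\sqrt{2\max\{2,rL_\star\}}.
$$
\end{theorem}
\begin{proof}
Fix $L'>L_\star$ and put $L'_+:=\max\{2,rL'\}$. The closed convex functions $f$ and $F_\sigma$ have unique minimizers. As $\Delta\downarrow0$, the set $V_\Delta$ therefore shrinks to $v^\star$, and $X_\Delta$, $Y_\Delta$, $W_\Delta$ shrink to $x^\star$. Thus ${\rm S}(\Delta_{j-1},L')$ holds for all large $j$. In these phases $\ell\leq L'_+$ by Lemma~\ref{lem:curvature}, and so $\gamma\geq\sqrt{2/L'_+}$.

We claim that $R$ stays equal to $2$ in all late phases. Consider a step with $R=2$ that satisfies the curvature test and whose predecessors passed. By \eqref{eq:dual-bound} and \eqref{eq:next-bound}, both $x_k$ and $x_{k+1}$ lie in $X_{\Delta_{j-1}}$. Since $d=(x_{k+1}-x_k)/\gamma$, the whole segment $[x_k,y_{k+1}]$ tends to $x^\star$ as $j\to\infty$, uniformly over such steps. For large $j$, continuity of the Hessian gives
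\begin{equation}\label{eq:q-close}
|q(t)-q_\star|\leq\frac\gamma5\,q_\star\quad(0\leq t\leq1),\qquad q_\star:=d^\top H_\star d.
\end{equation}

If $q$ were equal to $q_\star$, then \eqref{eq:integrals} and $\ell\gamma^2=2$ would give $\K_{k+1}=\frac12\bigl(1+(1-\gamma)^2\bigr)q_\star$. The two terms on the right of \eqref{eq:chord-test} would be
$$
\frac{(1-\gamma)^2}2\,q_\star\qquad\text{and}\qquad\frac{1-\alpha}{1-\alpha\gamma}(1-\gamma)^2q_\star.
$$
Both are at most $(1-\gamma)^2q_\star$, which leaves a margin of at least $\gamma q_\star/2$. Under \eqref{eq:q-close}, the left side of \eqref{eq:chord-test} changes by at most $\frac32\cdot\frac\gamma5q_\star$, and the right side by at most $\frac\gamma5q_\star$. The chord test therefore holds, which proves the claim.

By \eqref{eq:phase-cost} and \eqref{eq:phase-sum}, $N(\varepsilon)\leq\sqrt{2L'_+}\,I(\varepsilon)+O(1)$. Divide by $\log(1/\varepsilon)$, let $\varepsilon\downarrow0$, and then let $L'\downarrow L_\star$.
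\end{proof}

Theorem~\ref{thm:local} allows $\nabla T_\sigma^*$ to have a kink at $v^\star$. This happens for an elastic-net regularizer, or for a strongly convex regularizer with bound constraints, when strict complementarity fails.

\section{An application and a lower bound}\label{sec:sharp}

\subsection{Entropic JKO steps}
In an entropically regularized Jordan--Kinderlehrer--Otto step \cite{JKO,Peyre}, the regularizer is a transport cost from a fixed density $a$. For a step parameter $\tau$, an entropic weight $\epsilon$, and finite ground costs $c_{ij}$, its conjugate is, up to a constant,
\begin{equation}\label{eq:jko-conjugate}
T_\sigma^*(u)=\frac\epsilon\tau\sum_ia_i\log\sum_je^{(\tau u_j-c_{ij})/\epsilon}.
\end{equation}
With several species there is one such term for each. Then $\dom T_\sigma$ is a product of scaled simplices, and all oracle points are positive. The discrete Poisson--Nernst--Planck energies of \cite{CX} have the form
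\begin{equation}\label{eq:pnp}
F(x)=\sum_ix_i\log x_i+\langle\phi,x\rangle+\tfrac12x^\top Qx,\qquad Q\succeq0.
\end{equation}
For these energies, Assumption~(A) of \cite{CX} fails as soon as the initial gap reaches the primal error of some density with an empty cell. Our hypotheses hold from every positive starting point.

\begin{corollary}\label{cor:jko}
For \eqref{eq:jko-conjugate}--\eqref{eq:pnp} and every positive $x_0\in\dom T_\sigma$, Assumption ${\rm S}(\E_0,L)$ holds for some finite $L\geq2r$. For any such $L$, the iteration \eqref{eq:scheme} with $(\ell,R)=(L,2)$ satisfies $\E_k\leq(1-1/\sqrt{2L})^k\E_0$ for all $k$. Algorithm~\ref{alg:restart}, started at $x_0$, satisfies $N(\varepsilon)\leq\sqrt{2rL}\,I(\varepsilon)$ and the bound of Theorem~\ref{thm:local}.
\end{corollary}
\begin{proof}
Take $C=\Omega$. Since $F$ is supercoercive, we may take $V=\mathbb R^m$. Example~\ref{ex:chord} gives $\beta=1$ for every $Q\succeq0$.

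Let $\Delta=\E_0$. The set $V_\Delta$ is compact, so $X_\Delta$ lies in a compact subset of the open orthant. Every $w\in W_\Delta$ satisfies $w\geq(1-r^{-1/2})x$ entrywise for some $x\in X_\Delta$. Since $\dom T_\sigma$ is bounded, $v(W_\Delta)$ is bounded. Let $B$ be the closed convex hull of $V_\Delta\cup v(W_\Delta)$. On this compact set, $\nabla^2F_-^*(u)$ is the inverse of $\nabla^2F(\nabla F^*(-u))$. Thus \eqref{eq:relative} holds on $B\times B$ whenever
$$
L\geq1+\max_{u\in B}\lambda_{\max}\bigl(\nabla^2F(\nabla F^*(-u))\,\nabla^2T_\sigma^*(u)\bigr).
$$
Now apply Theorems~\ref{thm:global}, \ref{thm:adaptive}(b), and~\ref{thm:local}.
\end{proof}

The constant $L$ here depends on the initial gap and can be much larger than $L_\star$. By Lemma~\ref{lem:curvature} and \eqref{eq:phase-cost}, each phase of Algorithm~\ref{alg:restart} pays only for the square root of the constant of its own sublevel set.

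\subsection{Sharpness of the exponents}
Call a method \emph{zero-respecting} if each dual point that it queries or returns agrees with $v_0$ in every coordinate in which all earlier oracle outputs agree with $x_0$. When $F$ is separable, this class contains GCG, AHNAG, the three-average method of \cite{BL}, and our methods. The instance below reveals one coordinate per oracle call by means of staggered offsets. This device goes back to Nemirovski and Yudin \cite{NY} and was adapted to relative smoothness in \cite{DTdB}. Here we also need a strongly convex regularizer, positive oracle points, and control of $\beta$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\geq2$, let $n\geq1$ be an integer, and let $L\geq1+128(p-1)n^{p/(p-1)}$. Take $F(x)=\frac1p\sum_{i=1}^n|x_i|^p$. There are a strongly convex $T_\sigma$, whose domain $C$ lies in the open positive orthant, and a point $x_0\in C$ with the following properties.
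\begin{enumerate}[label=\textup{(\alph*)}]
\item Inequality \eqref{eq:relative} holds on $V\times V$ for a convex set $V\supseteq v(C)$.
\item The chord condition holds on $C$ with $\beta=\frac{p-2}{p-1}(L-1)$.
\item Every dual point $u$ returned by a zero-respecting method after fewer than $n$ evaluations of $\nabla T_\sigma^*$ satisfies $f(u)-f(v^\star)\geq\E_0/2>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set
$$
p':=\frac p{p-1},\qquad\eta:=\frac{p-1}{L-1},\qquad\delta:=\eta^{p-1},\qquad S:=8n\delta,
$$
and take $x_0=\eta\one$, so that $v_0=-\delta\one$.

\emph{Construction.} Let $P:=\{(z,\zeta):z/2\leq\zeta\leq z-z^2/2\}$, a compact convex subset of $[0,1]^2$, and define
$$
g(a,b):=\max_{(z,\zeta)\in P}\Bigl\{za+\zeta b-\frac\delta2z^2\Bigr\}.
$$
The function $g$ is nonnegative, jointly convex, and nondecreasing in $b$. For fixed $b$, it is the conjugate of a $\delta$-strongly convex function on $[0,1]$. Hence $\partial_ag$ exists, lies in $[0,1]$, and is $\delta^{-1}$-Lipschitz in $a$. Direct maximization gives
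\begin{equation}\label{eq:g-explicit}
g(a,b)=\frac{(a+b)_+^2}{2(b_++\delta)}\qquad\text{for }a\leq0.
\end{equation}
For $a\in\mathbb R^n$, put
$$
\varphi_s(a):=-\frac s4+\sum_{i=1}^ng(a_i,s-i\delta),\qquad
\varphi(a):=\min_{0\leq s\leq S}\varphi_s(a),\qquad
T_\sigma^*(v_0+a):=\varphi(a)+\langle x_0,a\rangle.
$$
The function $\varphi$ is convex. If $s$ attains the minimum at $a$, then $\varphi_s$ touches $\varphi$ from above there. Thus $\varphi$ is differentiable, and
\begin{equation}\label{eq:touch}
\nabla\varphi(a)=\nabla\varphi_s(a)\in[0,1]^n,\qquad
D_\varphi(a',a)\leq D_{\varphi_s}(a',a)\leq\frac{\|a'-a\|^2}{2\delta}.
\end{equation}
So the conjugate $T_\sigma$ is strongly convex, and $C=\dom T_\sigma\subseteq x_0+[0,1]^n$ contains every oracle point. Since $\varphi(0)\leq\varphi_0(0)=0$ and $\varphi\geq-S/4$, we have $x_0\in C$ and
\begin{equation}\label{eq:initial-gap}
\E_0=G(x_0,v_0)=\varphi(0)-\inf\varphi\leq S/4.
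\end{equation}

\emph{Proof of} (a) \emph{and} (b). Take $V=\{v_0+a:a\leq0\}$. The function $F_-^*(u)=\frac1{p'}\sum_i|u_i|^{p'}$ is separable, and at $v_0+a\in V$ its $i$th second derivative is $(p'-1)(\delta+|a_i|)^{p'-2}$. By \eqref{eq:g-explicit}, the corresponding piecewise second derivative of the separable function $\varphi_s$ is at most
$$
\frac1{\delta+|a_i|}\leq\delta^{1-p'}(\delta+|a_i|)^{p'-2}=(L-1)(p'-1)(\delta+|a_i|)^{p'-2}.
$$
With \eqref{eq:touch}, this proves (a). If $x$ and $x+d$ lie in $C$, then $d_i/x_i\leq1/\eta$. Hence \eqref{eq:chord} holds with $\beta=(p-2)/\eta$, which is (b).

\emph{Proof of} (c). Suppose that $0\leq k<n$ and $a_i=0$ for all $i>k$. For $b\geq\delta$, formula \eqref{eq:g-explicit} gives $\partial_bg(0,b)\geq3/8$. The term $i=k+1$ therefore makes $\varphi_s(a)$ strictly increasing in $s$ for $s\geq(k+2)\delta$. So the minimizing $s$ is at most $(k+2)\delta$, and $g(\cdot,s-i\delta)$ vanishes on $(-\infty,0]$ for $i\geq k+2$. It follows that
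\begin{equation}\label{eq:chain}
\partial_i\varphi(a)=0\quad(i\geq k+2),\qquad\varphi(a)\geq-\frac{(n+1)\delta}4\geq-\frac S{16}.
\end{equation}
By induction, a point $u=v_0+a$ returned after fewer than $n$ calls has $a_n=0$.

Since $\nabla F_-^*(v_0)=-x_0$, we have, for every $a$,
$$
f(v_0+a)=F_-^*(v_0)+D_{F_-^*}(v_0+a,v_0)+\varphi(a).
$$
Thus \eqref{eq:chain} gives $f(u)\geq F_-^*(v_0)-S/16$. On the other hand, $\varphi(-S\one)\leq\varphi_S(-S\one)=-S/4$. Since $0<p'-1\leq1$,
$$
D_{F_-^*}(v_0-S\one,v_0)=n\int_0^S\bigl[(\delta+t)^{p'-1}-\delta^{p'-1}\bigr]dt
\leq nS^{p'}\leq8n^{p'}\eta S\leq\frac S{16}.
$$
Hence $f(v^\star)\leq F_-^*(v_0)-3S/16$, and $f(u)-f(v^\star)\geq S/8\geq\E_0/2$ by \eqref{eq:initial-gap}. The case $u=v_0$ shows that $\E_0>0$.
\end{proof}

\begin{remark}
For $p=2$ we have $\beta=0$, and halving the gap takes $\Omega(\sqrt L)$ calls. Thus the dependence on $L$ in Theorem~\ref{thm:global} is optimal for bounded $\beta$. For $p=1+\log L$ and large $L$, the choice $n=\lfloor(L-1)/(128e\log L)\rfloor$ is allowed, and $\beta\leq L$. So no zero-respecting method has a bound $O((1+\beta)^a\sqrt L\log(\E_0/\varepsilon))$ with $a<\frac12$. Finally, for each fixed $p>2$, halving the gap takes $\Omega(L^{1-1/p})$ calls. Among the energies with $U''(s)=s^{p-2}$ on positive densities, a dimension-free global $\sqrt L$ rate is therefore available to these methods exactly in the range $p\leq2$ of Example~\ref{ex:chord}(b).
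\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
A conditional gradient step with damped momentum has a certificate that depends on $F$ along a single chord, and feasibility of the oracle points keeps that chord away from the end of its feasible extension. This yields a square-root rate from the first iteration for entropies, logarithmic barriers, and their sums with arbitrary convex quadratics. The restarted method attains this rate without problem constants. It also retains the global linear rate and the local accelerated rate of \cite{CX} under weaker hypotheses.

Our lower bound matches the factor $\sqrt{(1+\beta)L}$ for bounded $\beta$ and, up to a logarithm, for $\beta=L$. We have not determined the optimal complexity between these two regimes, nor the optimal length of the initial phase for self-concordant $F$. We also do not know whether AHNAG itself is globally accelerated under the chord condition, and we have not compared the two methods numerically.

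\end{document}
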